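# A Note on Lifting Zero-One Facets in One Step

Claude

*Autonomous unpublished manuscript*

*We give a direct proof of Padberg's sequential lifting theorem for zero-one problems with nonnegative constraint matrices in which every unit vector is feasible. When the feasible points are sorted by the position of their last one, a single identity yields both the validity of the lifted inequality and the points that make it a facet. The proof needs no one-variable lifting lemma and no induction through intermediate polytopes.*

LET $a_0, a_1, \ldots, a_n$ be nonnegative integral $m$-vectors with $a_j \le a_0$ for all $j \in N=\{1,\ldots,n\}$, and put

$$X=\Big\{x\in\{0,1\}^n \;\Big|\; \sum_{j\in N} a_jx_j\le a_0\Big\},\qquad P_I=\operatorname{conv}X. \tag{1}$$

The vertices of $P_I$ are the points of $X$. An inequality is *valid* for a polytope if it holds at every vertex. A valid inequality is a *facet* of a $d$-dimensional polytope if the largest number of affinely independent vertices at which it holds with equality is $d$. The positive multiples of the inequalities $-x_j\le 0$ are called *trivial*.

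Fix an arbitrarily ordered set $T=\{j_1,\ldots,j_t\}\subset N$ with $1\le t\le n-1$, and write $k=n-t$. After renumbering the variables we may assume that $j_q=k+q$ for $q=1,\ldots,t$. Let

$$P_I^T=\operatorname{conv}\{x\in X \mid x_{k+1}=\cdots=x_n=0\}.$$

Since $X$ contains the origin and all unit vectors, $P_I$ has dimension $n$ and $P_I^T$ has dimension $k$.

Sequential lifting starts from an inequality

$$\pi_1x_1+\cdots+\pi_kx_k\le\pi_0 \tag{2}$$

and supplies the missing coefficients, for $j=k+1,\ldots,n$ in turn, by the rule $\pi_j=\pi_0-z_j$, where

$$z_j=\max\Big\{\sum_{i<j}\pi_ix_i \;\Big|\; \sum_{i<j}a_ix_i\le a_0-a_j,\ \ x_1,\ldots,x_{j-1}\in\{0,1\}\Big\}. \tag{$H_j$}$$

The maximum exists because the zero vector is feasible. We write $\pi=(\pi_1,\ldots,\pi_n)$ for the completed vector.

Up to the renumbering, the following is the theorem of Padberg in reference 6. The set packing case appears in reference 5, and Nemhauser and Trotter obtained the result independently for independence systems in reference 3.

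**THEOREM.** *If (2) is a nontrivial facet of $P_I^T$, then $\pi x\le\pi_0$ is a nontrivial facet of $P_I$.*

*Proof.* Say that a zero-one vector *ends at* $j$ if it has the form $(x_1,\ldots,x_{j-1},1,0,\ldots,0)$. For $j>k$, such a vector lies in $X$ exactly when $(x_1,\ldots,x_{j-1})$ is feasible in $(H_j)$. Hence

$$\max\{\pi x \mid x\in X,\ x \text{ ends at } j\}=z_j+\pi_j=\pi_0\qquad (j=k+1,\ldots,n). \tag{3}$$

Every point of $X$ either ends at some $j>k$ or lies in $P_I^T$, where (2) holds. So $\pi x\le\pi_0$ is valid for $P_I$.

By hypothesis, $P_I^T$ has affinely independent vertices $x^1,\ldots,x^k$ with $\pi x=\pi_0$. For $j>k$, let $x^j$ attain the maximum in (3). Then $x^j$ has a one in position $j$, where $x^1,\ldots,x^{j-1}$ all have zeros. Thus $x^1,\ldots,x^n$ are affinely independent vertices of $P_I$ with $\pi x=\pi_0$.

Finally, $\pi x\le \pi_0$ retains the coefficients of the nontrivial facet (2), which are not all zero. So it is nontrivial, and $\pi x=\pi_0$ is a hyperplane, which contains at most $n$ affinely independent points. ∎

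The simplest earlier proof known to us is the one outlined in reference 6 and now standard (see reference 4, Section II.2.1, or reference 2, Chapter 7). It first treats a single new variable: validity is checked separately for its two values, and one point is added to an affinely independent set. It then proceeds by induction, showing that each partially lifted inequality is a facet of an intermediate polytope so that the next variable can be treated. The more recent lifting procedure of reference 1 is also justified one step at a time.

The proof above deals only with the given inequality and the final one. The one-variable lemma, the $t-1$ intermediate polytopes, and the induction through their facets are all replaced by (3). This is possible because, although the coefficients are computed recursively, the identities (3) do not depend on one another. The identity for $j$ would hold for any choice of the earlier coefficients, even an invalid one, provided $\pi_j$ is computed from them by $(H_j)$. The later coefficients multiply zeros. Each feasible point is therefore checked just once.

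*Example.* Take $m=1$, $T=\{4,5,6\}$, and the constraint

$$5x_1+5x_2+5x_3+3x_4+3x_5+9x_6\le 12. \tag{4}$$

The inequality $x_1+x_2+x_3\le2$ is a facet of $P_I^T$. The right-hand sides in $(H_4)$, $(H_5)$, $(H_6)$ are $9$, $9$, $3$, and the optimal values are $1$, $2$, $1$. The lifted facet is

$$x_1+x_2+x_3+x_4+x_6\le 2. \tag{5}$$

For $x^1,\ldots,x^6$ we may take the rows of

$$\left(\begin{array}{ccc|ccc}
1&1&0&0&0&0\\
1&0&1&0&0&0\\
0&1&1&0&0&0\\ \hline
1&0&0&\mathbf 1&0&0\\
1&0&0&1&\mathbf 1&0\\
0&0&0&1&0&\mathbf 1
\end{array}\right).$$

The upper rows come from the given facet. The lower rows attain the maxima in (3) and end at $4$, $5$, and $6$.

## NOTES

1. The use of optimal solutions of the lifting problems as the additional points, and the reason for their independence, belong to the classical argument of references 3, 5, and 6. That argument is already short, and the proof here is a streamlining of it. What we add is the sorting of $X$ by the last one, which turns the definition of the coefficients into the statement (3) about the final inequality. Such partitions are familiar from enumeration methods. We have not seen the theorem proved in this way, but so elementary an observation may have been made before.

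2. The closest argument in form is that of Qu and Lee (reference 7, Theorem 3, Case 1), who also exhibit all the required points at once. They treat disjunctions of polytopes in which at most one lifted variable can equal one. There the partition is part of the model, and the order of lifting is immaterial. Sorting by the last one permits the same kind of argument when several lifted variables can equal one together, as in the last two rows of the example.

## REFERENCES

1. M. P. Castro, A. A. Cire, and J. C. Beck, "A Combinatorial Cut-and-Lift Procedure with an Application to 0-1 Second-Order Conic Programming," arXiv:2003.06363 (2020).
2. M. Conforti, G. Cornuéjols, and G. Zambelli, *Integer Programming*, Springer, Cham, 2014.
3. G. L. Nemhauser and L. E. Trotter, "Properties of Vertex Packing and Independence System Polyhedra," *Math. Programming* **6**, 48–61 (1974).
4. G. L. Nemhauser and L. A. Wolsey, *Integer and Combinatorial Optimization*, Wiley, New York, 1988.
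5. M. W. Padberg, "On the Facial Structure of Set Packing Polyhedra," *Math. Programming* **5**, 199–215 (1973).
6. M. W. Padberg, "A Note on Zero-One Programming," *Operations Research* **23**, 833–837 (1975).
7. Y. Qu and J. Lee, "On Disjunction Convex Hulls by Lifting," arXiv:2407.15244 (2024).
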